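# TRACKING LOCALLY REWIRING GAUSSIAN GRAPHICAL MODELS WITH SIZE-INDEPENDENT LATENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for localizing changes in a Gaussian graphical model on $p$ nodes typically need the model to hold still for order $\log p$ samples. We study networks that never hold still. Degrees and eigenvalues are bounded, and edge strengths are bounded below. Every node may change once per $\tau$ samples, at unknown times, and new edges join nodes that were recently within distance $R$. Given the initial graph, we show that the network can be tracked indefinitely, with any fixed confidence per node and time, when $\tau$ exceeds a constant times $\min\{R,\log p\}$. The latency has the same order, and both orders are optimal. For fixed $R$, the latency does not depend on $p$, and the running time is near-linear when $\tau$ is a large constant. We also show that tracking can be much easier than relearning. Without the initial graph, estimators of degree $p^{\Omega(1/\tau)}$ fail on some of these networks, although exhaustive search succeeds.

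***Index Terms***— change localization, Gaussian graphical models, online learning, low-degree lower bounds

## 1. INTRODUCTION

Gaussian graphical models describe the dependencies among sensors, genes or agents by a sparse graph. In many applications this graph evolves, and one wants to learn quickly where it has changed. Zahin, Li and Dasarathy [1] call this problem *change localization* and propose to learn the change from the old model instead of starting afresh. Their algorithm is given the change points, which must be well separated. Its latency bound scales as $\log^3p$, and it uses order $p^2$ operations per sample.

In a large network, however, something changes at every step. No sample distribution is repeated, and no edge need survive for the $\log p$ samples that it takes to find one from scratch. In this paper we ask whether knowledge of the old graph lets us follow such a network. We show that it does when rewiring is local, as in triadic closure or in networks of moving agents. Let $R$ be the reach of a rewiring and $\tau$ the least time between two changes *of the same node*, and put $\Lambda=\min\{R,\log p\}$. For fixed bounds on the degrees, eigenvalues and edge strengths, we make the following contributions.

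1. **Size-Independent Latency.** Our algorithm, LoRe-DGM (Local Revision in Dynamic Graphical Models), is given the initial graph but no weights or change points. If $\tau\gtrsim\Lambda+\log(1/\delta)$, it recovers any given changed neighborhood within $O(\Lambda+\log(1/\delta))$ samples with probability $1-\delta$. This holds at every time, even with $\Theta(p/\tau)$ changes per step.

2. **Optimality.** Latency of order $\Lambda$ is necessary. The largest rate of change per node that can be tracked is therefore $\Theta(1/\Lambda)$.

3. **Computational Efficiency.** For fixed $R,\delta,\gamma>0$ and a large enough constant $\tau$, the first $t$ samples are processed in time $O((pt)^{1+\gamma})$. Reading them takes time $pt$.

4. **A Separation Between Tracking and Relearning.** On some networks that LoRe-DGM tracks, low-degree estimators that lack the initial graph fail to find a neighbor of a given node. This holds up to degree $p^{\Omega(1/\tau)}$, after $p^{\Omega(1/\tau)}$ samples, and although the samples determine the graph. It is a lower bound for a class of estimators, not for all efficient algorithms.

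## 2. RELATED WORK

Work on dynamic graphical models mostly assumes smooth variation [2] or piecewise constant parameters [3, 4]. Other methods estimate the difference between two models directly [5]. The closest work to ours is [1], which builds on the multiplicative weights learners of [6, 7]. The guarantees in this literature need an effective sample size of at least order $\log p$ from each model. For unrestricted changes this is necessary, even to detect one new edge [8]. We avoid that bound by assuming locality and by asking for confidence node by node. Recent work on learning from Glauber dynamics [9, 10] treats dependent samples from a fixed graph, which is a different problem.

It is a familiar principle that a slowly moving target can be followed [11, 12]. A generic forecaster that averages over all graph trajectories, however, takes exponential time and controls only a cumulative loss. Our algorithm and proof borrow two ideas from other areas. We count connected error clusters as in the analysis of minimum-weight decoding [13, 14], and we maintain an optimum one insertion at a time as in iterative compression [15]. The read-out step is a variant of CLIME [16]. The lower bound for relearning uses the low-degree method [17] in its coordinate-degree form [18].

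## 3. NOTATION AND PRELIMINARIES

Let $K_0,K_1,\dots$ be a deterministic sequence of $p\times p$ precision matrices, $p\ge3$, and let $\Sigma_t=K_t^{-1}$. We observe independent samples $\mathbf X_t\sim\mathcal N(\mathbf 0,\Sigma_t)$ for $t\ge1$. The graph $G_t$ on $[p]$ has an edge $\{i,j\}$ when $K_t(i,j)\ne0$, and $N_t(i)$ is the set of neighbors of $i$. Node $i$ *changes* at time $t$ if row $i$ of $K_t$ differs from row $i$ of $K_{t-1}$.

We identify a graph with its edge set and write $H^r$ for the graph of pairs at distance at most $r$ in $H$. For a time window $W$, let

$$\widehat\Sigma_W=\frac1{|W|}\sum_{t\in W}\mathbf X_t\mathbf X_t^\top,\qquad \bar\Sigma_W=\frac1{|W|}\sum_{t\in W}\Sigma_t .$$

Logarithms are natural. The integers $d\ge2$ and $R,\tau\ge1$, and the numbers $B\ge2$ and $\kappa\in(0,1]$, are known.

**Assumption 3.1.** Every $G_t$ has maximum degree at most $d$. The eigenvalues of $K_t$ lie in $[1/B,B]$, and $|K_t(i,j)|\ge\kappa$ on edges.

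**Assumption 3.2.** Two changes of the same node are at least $\tau$ steps apart.

**Assumption 3.3.** $G_t\subseteq G_s^R$ whenever $0\le t-s\le\tau$.

Assumption 3.2 places no restriction on the timing of changes at different nodes. Under it, arbitrary deletions combined with triadic closures satisfy Assumption 3.3 with $R=2$. Locality refers only to the *recent, unknown* graph. Section 6 gives an example in which the nodes are completely reshuffled within $O(\tau\log p)$ steps.

**Problem Setup.** An algorithm receives $G_0$ and, after seeing $\mathbf X_1,\dots,\mathbf X_t$, outputs a set $\widehat N_t(i)$ for each $i$. It has *latency $\ell$ at level $\delta$* if, for every sequence satisfying the assumptions,

$$\mathbb P\big(\widehat N_t(i)\ne N_t(i)\big)\le\delta$$

for all $i$ and all $t\ge\ell$ such that row $i$ is the same in $K_{t-\ell+1},\dots,K_t$. It *tracks* the network if $\ell\le\tau$, so that the guarantee covers every change.

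## 4. THE LOCAL REVISION ALGORITHM

We first fix the parameters:

$$\theta=\frac{\kappa}{4dB^2},\qquad h=\Big\lceil\frac{2B^2}{\theta^2}\Big\rceil,\qquad r=dR\big\lceil B^2\log(B/\theta)\big\rceil,\qquad b=\min\{p,(3h)^{2r+1}\},$$

$$w=\lfloor\tau/3\rfloor,\qquad \beta=\frac{w\theta^2}{1024\,hB^2},\qquad L_n=2h+2+\Big\lceil\frac{\log(12pn^2/\delta)}{\beta}\Big\rceil,$$

$$\zeta=\frac{\kappa}{3(2d+2)^{3/2}B^2},\qquad \ell=\big\lceil8B^2\zeta^{-2}\log(6b^2/\delta)\big\rceil .$$

In a graph on $[p]$ of maximum degree at most $3h$, a ball of radius $2r$ has at most $b$ nodes.

**Key Idea of the LoRe-DGM Algorithm.** If the recent graph were known, each node would have only boundedly many candidate neighbors for fixed $R$, and boundedly many samples would suffice to choose among them. But such choices are wrong at a constant fraction of the nodes. These errors corrupt the next candidate sets and can be permanent: a method that searches only near its last estimate never finds a missed bridge again.

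We therefore maintain a whole history of correlation graphs, and let later evidence revise it. The history we keep is the best fit to the data among all that evolve locally. We will show that its errors form small clusters in space and time. The same fact allows it to be computed exactly by small searches.

Divide time into consecutive windows of $w$ samples. *Epoch* $g\ge1$ consists of windows $2g-1$ and $2g$. A *site* is a pair $(g,i)$ with $g\ge1$ and $i\in[p]$. A *link* $f=(g,\{i,j\})$ joins the sites $(g,i)$ and $(g,j)$, where $i\neq j$. For a set $F$ of links, $F_g$ is its graph in epoch $g$, and $V(F)$ is the set of its sites.

The *vote* $Y(f)$ equals $+1$ if $|\widehat\Sigma_W(i,j)|\ge2\theta$ for at least one window $W$ of epoch $g$, and $-1$ otherwise.

A *history* is a finite set $A$ of links such that, with the convention $A_0=G_0$,

$$A_g\text{ has maximum degree at most }h\quad\text{and}\quad A_g\subseteq A_{g-1}^{\,r}\qquad(g\ge1).$$

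Thus each link has a *supporting path* of length at most $r$ in the previous epoch. The *score* of $A$ is $\sum_{f\in A}Y(f)$.

We proceed through *stages* $(n,i)$ in lexicographic order. The links *available* at stage $(n,i)$ are those of epochs before $n$, and those of epoch $n$ with an endpoint in $\{1,\dots,i\}$. A history is *optimal* at a stage if it has maximum score among histories made of available links.

For a sequence of graphs $H=(H_a)_{a\ge0}$, define a graph $\mathcal G(H)$ on the sites. Distinct sites $(g,i)$ and $(g',j)$ are adjacent if there is an $a$ such that $g,g'\in\{a,a+1\}$ and $i,j$ are within distance $2r$ in $H_a$. If each $H_a$ has degree at most $h$, then $\mathcal G(H)$ has degree at most $4b$. By traversing a spanning tree, one sees that a site then lies in at most $(4b)^{2v}$ connected sets of size $v$.

---
**Algorithm 1** REVISING THE HISTORY

**Input:** A history $A$ and a stage $(n,i)$.

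1. List all connected sets $U$ in $\mathcal G(A)$ with $(n,i)\in U$ and $|U|\le L_n$.
2. For each $U$, list all histories $A'$ of available links with $V(A\triangle A')\subseteq U$.
3. **Return** a listed history of maximum score.

---
**Algorithm 2** LORE-DGM

**Input:** $G_0$ and the parameters above. **Initialization:** $A=\emptyset$.

**for** $t=1,2,\dots$ **do**

1. Read $\mathbf X_t$ and set $n=\lfloor t/(2w)\rfloor$.
2. If $t=2nw$, update $A$ by Algorithm 1 at stages $(n,1),\dots,(n,p)$.
3. If $t\ge\ell$, let $W$ be the last $\ell$ steps, and do the following for each node $i$.
   - Let $C$ be the ball of radius $r$ around $i$ in $A_n$.
   - Find $\mathbf v\in[-B,B]^C$, supported on $i$ and at most $d$ other nodes, with $\|(\widehat\Sigma_W)_{CC}\mathbf v-\mathbf e_i\|_\infty\le(d+1)B\zeta$.
   - **Output** $\widehat N_t(i)=\{j\ne i:|v_j|>\kappa/2\}$, or $\emptyset$ if there is no such $\mathbf v$.

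**end for**

---

## 5. THEORETICAL GUARANTEES

**Theorem 5.1.** *There is a constant $C_0$, bounded by a polynomial in $d$, $B$ and $1/\kappa$, with the following property. Let Assumptions 3.1–3.3 hold, let $\delta,\gamma\in(0,1)$, and suppose that*

$$\tau\ge C_0\big(\Lambda/\gamma+\log(1/\delta)\big).$$

*Then LoRe-DGM has latency $\ell\le C_0(\Lambda+\log(1/\delta))$ at level $\delta$. For every $t$, it processes the first $t$ samples in at most $\gamma^{-1}e^{C_0\Lambda}\,pt\,(pt/\delta)^\gamma$ arithmetic operations.*

Since $\log b\le\mathrm{poly}(d,B,1/\kappa)\,\Lambda$, we can choose $C_0$ so that the bound on $\ell$ holds and

$$\beta\ge C_1\gamma^{-1}h\log b+\log(6/\delta),\tag{1}$$

where $C_1\ge8$ is a sufficiently large absolute constant. The proof uses five lemmas.

### 5.1. A reference history

Let $c_g=(2g-1)w$ be the middle of epoch $g\geq1$. Let $S_g$ be the graph of *strong* pairs, for which $|\bar\Sigma_W(i,j)|\ge3\theta$ in some window of epoch $g$. Define the graph $P_g\supseteq S_g$ of *plausible* pairs in the same way, with threshold $\theta$. Put $c_0=0$ and $S_0=P_0=G_0$. These graphs are deterministic.

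**Lemma 5.2.** *For all $g\ge0$: (a) $P_g$ has degree at most $h$; (b) $G_{c_g}\subseteq S_g^{\,d}$; (c) $P_{g+1}\subseteq S_g^{\,r}$.*

*Proof.* Parts (a) and (b) are clear for $g=0$. For $g\ge1$, each row of $\bar\Sigma_W$ has Euclidean norm at most $B$, which gives (a).

For (b), let $\mathbf k$ be row $i$ of $K_{c_g}$. Node $i$ changes at most once in the epoch, so its row equals $\mathbf k$ throughout one of the two windows, say $W$. Hence $\bar\Sigma_W\mathbf k=\mathbf e_i$. Restrict $S_g$ to the support of $\mathbf k$, which has at most $d+1$ nodes. Let $I$ be the component of $i$ and let $J$ be the rest. Then $(\bar\Sigma_W)_{JJ}\mathbf k_J=-(\bar\Sigma_W)_{JI}\mathbf k_I$, and so

$$\|\mathbf k_J\|_2\le B\cdot3\theta d\cdot B<\kappa .$$

Thus $J$ is empty, which proves (b).

For (c), use $\Sigma_t=B^{-1}\sum_{q\ge0}(\mathrm{Id}-K_t/B)^q$. If $i,j$ are at distance $s$ in $G_t$, the terms with $q<s$ vanish at $(i,j)$, so $|\Sigma_t(i,j)|\le B(1-B^{-2})^s$. A pair in $P_{g+1}$ is therefore within distance $B^2\log(B/\theta)$ in $G_t$ for some $t$ in epoch $g+1$. Since $0\le t-c_g\le3w\le\tau$, Assumption 3.3 and (b) give (c). ∎

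Define the *reference* $T$ to consist of all strong links and all plausible links with vote $+1$. Since $S_g\subseteq T_g\subseteq P_g$, Lemma 5.2 shows that the restriction of $T$ to the links available at any stage is a history.

Call a link *noisy* if it is strong with vote $-1$, or implausible with vote $+1$. These are exactly the links whose vote disagrees with membership in $T$. A noisy link has $|(\widehat\Sigma_W-\bar\Sigma_W)(i,j)|\ge\theta$ in one of its two windows.

**Lemma 5.3.** *Fix $k$ index pairs $(i_a,j_a)$, signs $\sigma_a$, and windows $W_a$ of length $s$. Suppose that pairs with overlapping windows have disjoint index sets. Then for $0<x\le B$,*

$$\mathbb P\Big(\sum_{a=1}^k\sigma_a(\widehat\Sigma_{W_a}-\bar\Sigma_{W_a})(i_a,j_a)\ge kx\Big)\le e^{-skx^2/(8B^2)} .$$

*Proof.* The sum is $s^{-1}\sum_t(\mathbf X_t^\top M_t\mathbf X_t-\operatorname{tr}M_t\Sigma_t)$, where the symmetric matrices $M_t$ satisfy $\|M_t\|\le1$ and $\sum_t\|M_t\|_F^2\le sk$. After diagonalization it becomes $s^{-1}\sum_q\mu_q(\xi_q^2-1)$, with independent standard normal $\xi_q$, $|\mu_q|\le B$ and $\sum_q\mu_q^2\le B^2sk$. Use $\mathbb Ee^{u(\xi^2-1)}\le e^{2u^2}$ for $|u|\le1/4$, and apply Chernoff's bound to $\sum_q\mu_q(\xi_q^2-1)$ with parameter $x/(4B^2)$. ∎

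### 5.2. Errors form small clusters

For histories $A,A'$, call the links of $A\triangle A'$ and their sites *disputed*. The *clusters* of $(A,A')$ are the components of the subgraph of $\mathcal G(A\cap A')$ induced on the disputed sites.

**Lemma 5.4.** *(a) Take a walk of length at most $2r$ from $x$ to $y$ in $A_a\cup A'_a$. Let $u=(g,x)$ and $u'=(g',y)$ be sites with $g,g'\in\{a,a+1\}$. Then $\mathcal G(A\cap A')$ has a walk from $u$ to $u'$ whose interior sites are disputed, and which visits both sites of every disputed link on the original walk.*

*(b) Each disputed link lies in one cluster. Replacing $A$ by $A'$ on the disputed links of any collection of clusters gives a history.*

*Proof.* (a) We use induction on $a$. For $a=0$ no link is disputed, so $u$ and $u'$ are equal or adjacent. For $a\ge1$, cut the walk at its disputed links. Each remaining stretch lies in $A_a\cap A'_a$, so the sites at its ends are equal or adjacent in $\mathcal G(A\cap A')$. Each disputed link has a supporting path in epoch $a-1$, so by induction its two sites are joined through disputed sites. Concatenate these walks.

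(b) The first claim follows by applying (a) to a supporting path. Consequently the hybrid agrees with $A$ or with $A'$ on all links at any one site, and it satisfies the degree bound.

Now let $f$ be a link of the hybrid. Choose a supporting path for $f$ in each of $A,A'$ that contains $f$. We claim that the disputed links among $f$ and these paths lie in a single cluster. If $f$ is disputed, apply (a) to its one path. Otherwise apply (a) to the closed walk formed by its two paths, with $u=u'$ a site of $f$.

On $f$ and these paths, the hybrid therefore agrees with one of $A,A'$. That history contains $f$ and a chosen supporting path, and so does the hybrid. ∎

Call a finite nonempty set $Q$ of sites *bad* if there is a set $F$ of links with $V(F)\subseteq Q$ such that

- each $F_g$ has degree at most $2h$, and $F_g\subseteq(F_{g-1}\cup P_{g-1})^r$, where $F_0=\emptyset$;
- $F$ contains at least $|Q|/16$ noisy links.

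The first condition is what removes $\log p$ from the analysis. False links may join nodes that are far apart in the true graph, but each must be built from a short path of earlier links.

**Lemma 5.5.** *(a) Let $A$ be optimal at some stage, and let $T'$ be the reference restricted to that stage. If $Q$ contains clusters of $(A,T')$ of total size at least $|Q|/4$, then $Q$ is bad.*

*(b) For each site and each integer $v\ge1$, the probability that the site lies in a bad, $\mathcal G(P)$-connected set of size at least $v$ is at most $2e^{-\beta v}$.*

*Proof.* (a) Let $F$ be the disputed links of these clusters. Then $|F|\ge|Q|/8$, and degrees in $F$ are at most $2h$. Links of $F\cap T'$ have supporting paths in $P$. By Lemma 5.4(a), links of $F\cap A$ have supporting paths in $F\cup P$.

By Lemma 5.4(b), $A\triangle F$ is a history of available links. Passing from $A$ to $A\triangle F$ loses one point for each noisy link of $F$ and gains one point for each other link of $F$. Since $A$ is optimal, at least half of $F$ is noisy.

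(b) Fix $Q$ with $|Q|=q$. Construct $F$ epoch by epoch. Each site chooses at most $2h$ partners from a ball of at most $b$ nodes, and this ball is determined by the earlier choices. So at most $b^{2hq}$ sets $F$ satisfy the first condition, and each has at most $hq$ links.

If $F$ has $q/16$ noisy links, a greedy choice gives at least $q/(64h)$ of them with disjoint sites. There are at most $5^{hq}$ ways to specify these links, with a window and a sign of deviation for each. Lemma 5.3 gives

$$\mathbb P(Q\text{ is bad})\le b^{2hq}\,5^{hq}\exp\Big(-\frac{w\theta^2q}{512\,hB^2}\Big)=\big(b^{2h}5^he^{-2\beta}\big)^q .$$

The given site lies in at most $(4b)^{2q}$ connected sets of size $q$. By (1), they contribute at most $e^{-\beta q}$ in total. Sum over $q\ge v$. ∎

### 5.3. Local revision finds the global optimum

Let $\mathcal E$ be the event that no site $(n,i)$ lies in a bad, $\mathcal G(P)$-connected set of size greater than $L_n$. By Lemma 5.5(b),

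$$\mathbb P(\mathcal E^c)\le\sum_{n\ge1}p\cdot\frac{2\delta}{12pn^2}\le\frac\delta3 .\tag{2}$$

**Lemma 5.6.** *On $\mathcal E$, the algorithm's history is optimal after every stage.*

*Proof.* The empty history is optimal before the first stage. Suppose that $A$ is optimal just before stage $(n,i)$. Among the optimal histories at stage $(n,i)$, choose $A'$ to minimize $|A\triangle A'|$. It suffices to show that Algorithm 1 lists $A'$, and we may assume $A'\ne A$.

*There is only one cluster.* Every newly available link contains the site $(n,i)$. Suppose that a cluster of $(A,A')$ avoids this site. Copying $A'$ into $A$ on that cluster gives a history of the previous stage, so it cannot increase the score. Copying $A$ into $A'$ on that cluster therefore cannot decrease the score. This contradicts the choice of $A'$. Hence $U=V(A\triangle A')$ is a single cluster containing $(n,i)$. In particular, $U$ is connected in $\mathcal G(A)$.

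*The cluster is small.* Let $T^-$ and $T^+$ be the reference restricted to the previous and current stages. Then

$$U\subseteq Z:=V(A\triangle T^-)\cup V(A'\triangle T^+)\cup V(T^+\setminus T^-),$$

and the last set has at most $h+1$ sites. Apply Lemma 5.4(a) to $(A,T^-)$. It shows that two sites of $U$ that are adjacent in $\mathcal G(A)$ are joined in $\mathcal G(P)$ through $Z$. So $U$ lies in one $\mathcal G(P)$-component $Q$ of $Z$.

Every cluster of $(A,T^-)$ or of $(A',T^+)$ is $\mathcal G(P)$-connected, so it is either inside $Q$ or disjoint from $Q$. Suppose $|Q|>L_n$. Since $L_n\ge 2h+2$, one of the two pairs has clusters inside $Q$ of total size at least $(|Q|-h-1)/2\ge|Q|/4$. By Lemma 5.5(a), $Q$ is bad, contrary to $\mathcal E$. Thus $|U|\le|Q|\le L_n$, and $A'$ is listed. ∎

### 5.4. Proof of Theorem 5.1

*Candidates.* Fix $i$ and $t$ as in the definition of latency, and let $n=\lfloor t/(2w)\rfloor$. Let $D$ be the ball of radius $r$ around $i$ in $P_n$. This set is deterministic and has at most $b$ nodes.

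On $\mathcal E$, every site disputed between the current history and the restricted reference lies in a bad $\mathcal G(P)$-connected set, namely its cluster. By Lemma 5.5(b) and (1), the probability that some $(n,j)$ with $j\in D$ lies in such a set is at most $2be^{-\beta}\le\delta/3$.

On $\mathcal E$ and outside this event, the candidate set $C$ equals the ball of radius $r$ around $i$ in $T_n$. For $n=0$ this always holds, with $T_0=G_0$. Since $0\le t-c_n\le\tau$, Assumption 3.3 and Lemma 5.2(b) give

$$\{i\}\cup N_t(i)\subseteq C\subseteq D .$$

*Read-out.* By Lemma 5.3, all entries of $\widehat\Sigma_W-\bar\Sigma_W$ on $D\times D$ have absolute value at most $\zeta$, except with probability $2b^2e^{-\ell\zeta^2/(8B^2)}\le\delta/3$. Assume that this holds too.

Let $\mathbf k$ be row $i$ of $K_t$. This row is constant on $W$, so $\bar\Sigma_W\mathbf k=\mathbf e_i$, and $\mathbf k$ is feasible in Step 3. For any feasible $\mathbf v$, the vector $\mathbf u=\mathbf v-\mathbf k$ has at most $2d+2$ nonzero entries, all in $C$. Moreover, $|(\bar\Sigma_W\mathbf u)_j|\le(2d+2)B\zeta$ for $j\in C$. Hence

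$$\|\mathbf u\|_2^2/B\le\mathbf u^\top\bar\Sigma_W\mathbf u\le(2d+2)^{3/2}B\zeta\,\|\mathbf u\|_2 ,$$

so $\|\mathbf u\|_2\le\kappa/3$ and $\widehat N_t(i)=N_t(i)$. Including (2), the error probability is at most $\delta$.

*Running time.* Algorithm 1 examines at most $L_n(4b)^{2L_n}$ sets $U$. For each, it generates at most $b^{hL_n}$ modifications, epoch by epoch. Validity needs to be checked only at sites in $U$ or adjacent to $U$ in $\mathcal G(A)$. Each vote is computed on demand in $O(w)$ operations. By (1), with $C_1$ and then $C_0$ large enough, a stage before time $t$ costs at most

$$w\,b^{O(hL_n)}\le w\,b^{O(h^2)}\,(12pn^2/\delta)^{O(h\log b/\beta)}\le w\,e^{C_0\Lambda}(pt/\delta)^\gamma .$$

There are at most $pt/(2w)$ such stages. Each read-out forms at most $b^2$ covariances from $\ell$ samples and solves at most $b^d$ linear feasibility problems in at most $d+1$ variables. This takes $\ell(b+d)^{O(d)}$ operations. Since $\log(1/\delta)\le\gamma^{-1}\delta^{-\gamma}$, the stated bound follows. ∎

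**Remark 5.7.** The guarantee is per node and time. With constant $\tau$, errors keep occurring throughout the network, and the theorem says that they do not accumulate. For simultaneous correctness up to time $t$, use level $\delta/(pt)$, which brings back a logarithm.

**Remark 5.8.** We have not optimized $C_0$, and its dependence on $d$, $B$ and $\kappa$ is probably far from the truth. The next section shows that the dependence of the latency on $R$ and $p$ is right.

## 6. LOWER BOUNDS

### 6.1. The largest trackable rate of change

**Theorem 6.1.** *Let $d\ge3$, $\kappa\le1/6$ and $\Lambda\ge12$. No algorithm has latency $\ell\le\Lambda/(140\kappa^2)$ at a level below $1/2$. In particular, tracking at such a level is impossible if $\tau\le\Lambda/(140\kappa^2)$.*

*Proof.* Take a complete binary tree of depth $q=\min\{\lfloor(R-1)/2\rfloor,\lfloor\log_2p\rfloor-1\}\ge\Lambda/3$. Attach one more node to a leaf, and leave all other nodes isolated. Let the precision matrix be the identity plus $\kappa$ times the adjacency matrix. At time 1, reattach the extra node to a uniformly random leaf. All three assumptions hold.

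For two choices of leaf, the Kullback–Leibler divergence per sample is at most $\frac12\operatorname{tr}((K-K')(\Sigma'-\Sigma))\le2\|K-K'\|_F^2=8\kappa^2$. By Fano's inequality, the leaf is identified from $\ell$ samples with probability at most $(8\kappa^2\ell+\log2)/(q\log2)\le1/2$. ∎

### 6.2. Tracking is easier than relearning

Let $\mathbb P_0$ be the law of independent standard normal observations. A function of the data has *node degree* at most $D$ if it is a sum of functions in $L^2(\mathbb P_0)$, each depending on the complete time series of at most $D$ nodes. Every polynomial of degree $D$ qualifies.

We describe an estimate of $N_t(1)$ by scores $f_2,\dots,f_p$, normalized so that $\sum_j\mathbb E_0f_j^2\le3$. The indicators of any estimated set of at most three neighbors satisfy this normalization.

**Theorem 6.2.** *Fix $\tau\ge1$, put $c=1/(800\tau)$, and let $p$ be sufficiently large. There are a horizon $t_*\ge p^c$ and a distribution over sequences satisfying Assumptions 3.1–3.3, with $(d,R,B,\kappa)=(3,3,2,1/25)$, in which node 1 always has a neighbor and the following hold. Here estimators see $\mathbf X_1,\dots,\mathbf X_{t_*}$ and know the distribution, but are not given $G_0$.*

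*(a) For every $t\le t_*$, all normalized scores of node degree at most $p^c$ satisfy*

$$\mathbb E\sum_{j\in N_t(1)}f_j\le8p^{-1/4}.$$

*(b) Exhaustive search recovers all of $G_0,\dots,G_{t_*}$ with probability $1-o(1)$.*

*Proof.* **Construction.** Put $k=\lfloor\log p/(128\tau)\rfloor$, $m=2^k$ and $N=\lfloor m^{1/4}\rfloor$. For large $p$ we have $m\le p^{1/4}$ and $N\ge p^c+2$.

The shuffle-exchange graph on $\{0,1\}^k$ joins each string to its cyclic shifts by one position, with loops omitted. It also joins each string to its *partner*, obtained by flipping the first bit. Its degrees are between 1 and 3. Let $\mathsf A$ be its adjacency matrix, and let $\Sigma$ be $(\mathrm{Id}-\mathsf A/20)^{-1}$ rescaled to have unit diagonal. The eigenvalues of $\Sigma$ lie in $[17/23,23/17]$, so $\|\Sigma-\mathrm{Id}\|\le1/2$. The matrix $\Sigma^{-1}$ has the shuffle-exchange graph as its graph, with edge strengths at least $1/23$.

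We place $m$ agents on the vertices of this graph. A *move* is a permutation that sends each vertex to itself or to a neighbor. By the Beneš routing theorem [19], every permutation of $\{0,1\}^k$ is a product of $2k-1$ permutations that alter only coordinate $1,2,\dots,k,\dots,2,1$, respectively. Cyclic shifts between them bring the relevant coordinate to the front. Hence every permutation is a product of $4k$ moves, some possibly trivial. Fix one such factorization for each permutation.

Draw independent uniform placements $\pi_0,\dots,\pi_N$ of the agents. In phase $q<N$, pass from $\pi_q$ to $\pi_{q+1}$ using the factorization of $\pi_{q+1}\pi_q^{-1}$. Let $\pi_{q,s}$ be the placement after $s<4k$ moves, and hold it for $\tau$ steps. This takes $t_*=4kN\tau$ steps in all. Use $\pi_0$ at time 0 as well, and freeze the network after $t_*$.

Finally, assign agents to nodes by a uniformly random injection $\phi:[m]\to[p]$ with $\phi(1)=1$. The agents' observations have covariance $\Sigma$, permuted by the current placement. The other nodes are independent standard normal. Adjacent agents were within distance 3 one move earlier, so the assumptions hold. We will fix the placements, leaving only $\phi$ random.

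**Small sets of agents interact little.** For a set $J$ of $v\le N$ agents, let $Z_J(\pi)=\sum_{x\ne y\in J}\Sigma(\pi x,\pi y)^2$. Reveal a uniform $\pi$ on $J$ one agent at a time. Each row of $\Sigma-\mathrm{Id}$ has squared norm at most $1/4$. So each increment of $Z_J$ lies in $[0,1]$ and has conditional mean at most $v/(2(m-v))\le v/m$. By convexity,

$$\mathbb E\,m^{Z_J/2}\le(1+v/\sqrt m)^v\le e^{v^2/\sqrt m}.$$

Each $\pi_{q,s}$ is uniform, because $\pi_q$ is independent of $\pi_{q+1}\pi_q^{-1}$. Divide the placements into $8k$ classes according to $s$ and the parity of $q$. Within a class they are independent. Since $Nv\le\sqrt m$, the sum of $Z_J$ over a class exceeds $4v$ with probability at most $e^vm^{-2v}$. A union bound over classes and sets shows that, with probability $1-O(k/m)$,

$$\tau\sum_{q,s}Z_J(\pi_{q,s})\le32k\tau|J|\le\tfrac14|J|\log p\qquad\text{for all }|J|\le N.\tag{3}$$

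If $\|E\|\le1/2$, the likelihood ratio of $\mathcal N(\mathbf 0,\mathrm{Id}+E)$ to $\mathcal N(\mathbf 0,\mathrm{Id})$ has second moment $\det(\mathrm{Id}-E^2)^{-1/2}\le e^{\|E\|_F^2}$. Under (3), the complete time series of any $v\le N$ agents therefore have a likelihood ratio of second moment at most $p^{v/4}$.

**Proof of (a).** Fix placements satisfying (3), and let $y$ be a neighbor of agent 1 at time $t$. Condition on $\phi(y)=j$. Take the orthogonal (Efron–Stein) decomposition $f_j=\sum_Uf_{j,U}$ under $\mathbb P_0$ with respect to the nodes outside $\{1,j\}$. Here $|U|\le p^c$. The term $f_{j,U}$ depends only on $U\cup\{1,j\}$ and has mean zero in the time series of each node of $U$.

Given $\phi$, the expectation of $f_{j,U}$ is zero unless $U$ lies in the image of $\phi$. This has probability at most $(m/p)^{|U|}$. In that case Cauchy–Schwarz bounds the expectation by $p^{(|U|+2)/8}\|f_{j,U}\|$, with the norm taken in $L^2(\mathbb P_0)$. A second application of Cauchy–Schwarz gives

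$$\mathbb E[f_j\mid\phi(y)=j]^2\le\|f_j\|^2\sum_{v\ge0}p^v(m/p)^{2v}p^{(v+2)/4}\le2\sqrt p\,\|f_j\|^2 .$$

There are at most three choices of $y$, and $\phi(y)$ is uniform on $\{2,\dots,p\}$. Hence

$$\mathbb E\sum_{j\in N_t(1)}f_j\le\frac{3\sqrt2\,p^{1/4}}{p-1}\sum_j\|f_j\|\le\frac{3\sqrt6\,p^{1/4}}{\sqrt{p-1}}\le8p^{-1/4}.$$

**Proof of (b).** Estimate $\phi$ by maximum likelihood from the first sample of each phase. Let $\psi$ be an injection that differs from $\phi$ on $u\ge1$ agents. For one uniform placement, let $M$ count the edges of the graph given by $\phi$ that are absent from the graph given by $\psi$. For centered Gaussians with spectra in $[1/2,2]$, the Hellinger affinity is at most $\exp(-a_0\|K-K'\|_F^2)$, and hence at most $e^{-a_1M}$. Here and below, $a_0,a_1,a_2>0$ are absolute constants.

Expose the placement in $\lceil u/40\rceil$ rounds. In each round, choose an unexposed agent $x$ with $\phi(x)\ne\psi(x)$. If $x'=\psi^{-1}\phi(x)$ exists, expose its position and its neighbors. Then expose the position of $x$ and the agent $y$ at the partner position. A round exposes at most six agents. So a suitable $x$ always exists, and at most $m/5$ agents are ever exposed.

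The round finds a new edge $\{\phi(x),\phi(y)\}$ counted by $M$ unless one of the following occurs:

- $x$ is exposed as a neighbor of $x'$;
- the partner position of $x$ was already exposed;
- $\phi(y)=\psi(y')$ for a neighbor $y'$ of $x'$.

Given the past, one of these occurs with probability at most $1/4+O(1/m)\le1/2$. Thus $\mathbb Ee^{-a_1M}\le e^{-a_2u}$.

The probability that $\psi$ has at least the likelihood of $\phi$ is bounded by the product of the affinities. Averaged over the independent placements, the error probability is therefore at most $\sum_{u\ge1}(mp)^ue^{-a_2uN}=o(1)$. By Markov's inequality, some choice of placements satisfies (3) and has error probability $o(1)$. Fix this choice. Since $\phi$ then determines every $G_t$, both parts hold. ∎

**Remark 6.3.** Take $\tau$ to be a large constant, so that Theorem 5.1 applies to these networks. Given $G_0$, LoRe-DGM finds $N_t(1)$ with probability $0.99$ a constant number of samples after each change, in near-linear time. Without $G_0$, Theorem 6.2 rules out low-degree estimators even when they know the agents' entire schedule of movements.

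## 7. CONCLUSION

We showed that a sparse, well-conditioned Gaussian graphical model that rewires locally can be tracked from its initial graph, even if every node changes at a small constant rate. At fixed per-node confidence, the optimal latency is $\Theta(\min\{R,\log p\})$. For fixed $R$ and a large enough constant $\tau$, it is attained in near-linear time. For low-degree methods, having the old graph can decide whether the problem is solvable at all. Natural next steps are to find the optimal dependence on $d$, $B$ and $\kappa$, and to allow rare long-range edges alongside rapid local rewiring.

## 8. REFERENCES

[1] A. Zahin, W. Li, and G. Dasarathy, "Rapid change localization in dynamic graphical models," in *Proc. IEEE ICASSP*, 2024.

[2] S. Zhou, J. Lafferty, and L. Wasserman, "Time varying undirected graphs," *Machine Learning*, vol. 80, 2010.

[3] M. Kolar and E. P. Xing, "Estimating networks with jumps," *Electronic Journal of Statistics*, vol. 6, 2012.

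[4] H. Keshavarz, G. Michailidis, and Y. Atchadé, "Sequential change-point detection in high-dimensional Gaussian graphical models," *Journal of Machine Learning Research*, vol. 21, 2020.

[5] S. D. Zhao, T. T. Cai, and H. Li, "Direct estimation of differential networks," *Biometrika*, vol. 101, 2014.

[6] A. Klivans and R. Meka, "Learning graphical models using multiplicative weights," in *Proc. IEEE FOCS*, 2017.

[7] A. Chaturvedi and J. Scarlett, "Learning Gaussian graphical models via multiplicative weights," arXiv:2002.08663, 2020.

[8] A. Gangrade, B. Nazer, and V. Saligrama, "Lower bounds for two-sample structural change detection in Ising and Gaussian models," arXiv:1710.10366, 2017.

[9] E. Shen, T. Wu, M. Majid, and A. Moitra, "Learning Gaussian graphical models from a Glauber trajectory without mixing," arXiv:2606.31230, 2026.

[10] V. Tirukkonda and G. Dasarathy, "Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics," arXiv:2607.18559, 2026.

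[11] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Machine Learning*, vol. 32, 1998.

[12] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I," *IEEE Transactions on Information Theory*, vol. 52, 2006.

[13] E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, "Topological quantum memory," *Journal of Mathematical Physics*, vol. 43, 2002.

[14] D. Gottesman, "Fault-tolerant quantum computation with constant overhead," *Quantum Information and Computation*, vol. 14, 2014.

[15] B. Reed, K. Smith, and A. Vetta, "Finding odd cycle transversals," *Operations Research Letters*, vol. 32, 2004.

[16] T. Cai, W. Liu, and X. Luo, "A constrained $\ell_1$ minimization approach to sparse precision matrix estimation," *Journal of the American Statistical Association*, vol. 106, 2011.

[17] S. B. Hopkins, *Statistical Inference and the Sum of Squares Method*, Ph.D. thesis, Cornell University, 2018.

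[18] D. Kunisky, "Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing," arXiv:2403.07862, 2024.

[19] F. T. Leighton, *Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes*, Morgan Kaufmann, 1992.
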